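# Residual Checks and Resonance: A Dichotomy for Kernel Tests of Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when an observable check on regression residuals controls the false positives of a kernel test of $A\perp B\mid C$. We assume that $C$ has a bounded density on a cube, and that $B$ is generated by an arbitrary measurable mechanism from features $F(C,\theta)$. The map $F$ is real-analytic and a submersion in $C$, and $\theta$ does not affect $(A,C)$. We call $F$ *resonant* if, locally, some function of the features splits as $u(C)+v(\theta)$ with $u$ non-constant. We prove that resonance is the only obstruction to testing for almost every $\theta$. Without it, a power of the residual check proposed for SplitKCI bounds the bias of every bounded regression, on average over $\theta$. This gives a data-driven train/test split that calibrates the wild bootstrap for consistent regressions, with no rate condition. It also gives one consistent test whose Type I error vanishes for almost every $\theta$ in every non-resonant family. With resonance, every consistent test fails for some mechanism on a set of parameters of positive measure. The proof rests on a trilinear smoothing inequality in arbitrary dimension.

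## 1 Introduction

Conditional independence (CI) tests ask whether the association between $A$ and $B$ is explained by a third variable $C$. They are the basic step of constraint-based causal discovery (Spirtes et al., 2000). The Kernel-based Conditional Independence (KCI) test (Zhang et al., 2011) regresses features of $A$ and $B$ on $C$ and looks for covariance between the residuals. Errors in the two regressions can create such covariance when there is none.

Guarantees for KCI assume that the regressions converge at certain rates, which a user cannot verify. Pogodin et al. (2024) proposed an observable substitute as part of their SplitKCI test. They check whether the residuals still correlate with features of $C$, and shrink the test set until this correlation is no longer detected. The rule performs well in their experiments, and they present it as a heuristic.

No such check can work for every distribution. The two conditional means may share an oscillation too fine for the sample to resolve, which passes the check and looks like dependence. This coincidence underlies the impossibility theorems of Shah and Peters (2020) and Sutherland (2026). The check is therefore useful only if the coincidence is fragile.

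We ask which perturbations destroy it. Suppose the mechanism for $B$ reads $C$ through features $F(C,\theta)$ and is otherwise arbitrary. For scalar $C$, we will see that impossibility survives a generic shift $c+\theta$ or a generic gain $\theta c$. It does not survive a generic bend $c+\theta c^2$.

We answer the question for every real-analytic family of submersions, with any number of covariates and parameters, when $C$ has a bounded density. The answer depends on whether the equation $\psi(F(c,\theta))=u(c)+v(\theta)$ has a local solution with $u$ non-constant.

- **If it has none**, the residual check bounds the bias of every bounded regression, on average over $\theta$. In the same sense, the KCI operator can be estimated at a polynomial rate, uniformly over all measurable mechanisms. One consistent test, which uses no knowledge of $F$, has vanishing Type I error for almost every $\theta$.
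- **If it has one**, then for every consistent test there is a mechanism under which the Type I error has upper limit one, for almost every $\theta$ in a ball.

In the first case we also obtain a data-driven train/test split that calibrates the wild bootstrap for bounded regressions that are merely consistent. One scalar parameter can be enough for this, in any dimension.

**Testing terminology.** The null hypothesis is $A\perp B\mid C$. The Type I error is the probability of rejecting it when it holds. A sequence of tests, possibly randomised, is *consistent* if its rejection probability tends to one under every conditionally dependent law on the sample space.

Section 2 reviews related work. Section 3 describes KCI and the residual check, and Section 4 defines resonance. Section 5 states the dichotomy, and Section 6 turns it into a splitting rule. Section 7 gives examples, and Section 8 discusses limitations. Proofs are in Appendix A.

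## 2 Related work

Shah and Peters (2020) showed that a CI test with uniformly controlled level has no power beyond its level. Sutherland (2026) showed that no consistent test has even pointwise asymptotic level, including for bounded densities. Boeken et al. (2026) treat finite-precision tests. Our negative result adapts Sutherland's oscillation and diagonalisation argument to a family of parameters.

Positive results restrict the conditional laws. They assume smoothness (Neykov et al., 2021; Kim et al., 2022), source conditions (Pogodin et al., 2024; Tang and Li, 2026), or a small product of regression errors (Shah and Peters, 2020; Bergen et al., 2026). Double cross-fitting weakens such conditions (Newey and Robins, 2018; McClean et al., 2024). He et al. (2025) trace the practical failures of KCI to regression error. Liu et al. (2020) construct observable statistics that can reveal a large bias in related estimators. Our aim is to show that the bias is small.

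Excluding a null set of parameters is familiar from the usual justification of faithfulness (Meek, 1995). The idea that mechanisms are not tuned to each other is due to Janzing and Schölkopf (2010). Besserve et al. (2018) formalised it with random transformations from a compact group, in order to infer causal direction. We use the same idea for a different question, and need no group structure.

Our main tool is a trilinear smoothing inequality. For one covariate and one parameter, such inequalities go back to Bourgain (1988), Joly et al. (1995) and Christ (2020). The exceptional additive form also appears in the theorem of Elekes and Rónyai (2000). We take from Christ the strategy of localising at an intermediate scale and reducing to a sublevel set estimate. Repeated compositions and Lie brackets were used by Christ et al. (1999) for averages with a smooth weight in the parameter; here the weight is an arbitrary bounded function. To our knowledge, the inequality in general dimension and its consequences for testing are new.

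## 3 Kernel-based tests and the residual check

The variables $A$ and $B$ take values in standard Borel spaces with at least two points, and $C\in[0,1]^d$. Their feature maps are $\phi_a,\phi_b,\phi_c$. Tensor products carry the Hilbert–Schmidt norm. We assume the following throughout.

**Assumption 1 (Kernels).** The kernels on $A$ and $B$ are measurable, bounded by one and $L^2$-universal, with separable reproducing kernel Hilbert spaces (RKHSs). The kernel on $C$ is a Matérn kernel with unit diagonal, whose RKHS is norm-equivalent to the Sobolev space $H^s(\mathbb R^d)$, $s>d/2$.

Write $\mu_A(c)=\mathbb E[\phi_a(A)\mid C=c]$, and similarly $\mu_B$. The KCI operator is

$$
\mathfrak C(P)=\mathbb E Z,\qquad Z=(\phi_a(A)-\mu_A(C))\otimes\phi_c(C)\otimes(\phi_b(B)-\mu_B(C)).
$$

It vanishes exactly under the null, and it is unchanged if the term $\mu_B(C)$ is dropped (Zhang et al., 2011; Pogodin et al., 2023).

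A *regression* $\hat\mu_A$ is a measurable function from the cube to the unit ball of the RKHS of $A$. Projecting an estimate onto this ball cannot increase its error. If we replace $\mu_A$ by $\hat\mu_A$ and drop $\mu_B$, the operator changes by the bias

$$
\mathfrak b=\mathbb E\big[(\mu_A-\hat\mu_A)(C)\otimes\phi_c(C)\otimes\mu_B(C)\big]. \tag{1}
$$

The residual check of Pogodin et al. (2024) is

$$
R=\big\|\mathbb E\big[(\phi_a(A)-\hat\mu_A(C))\otimes\phi_c(C)\big]\big\|. \tag{2}
$$

Both expectations hold $\hat\mu_A$ fixed. From $m$ held-out pairs, $R$ can be estimated with expected error at most $2/\sqrt m$. The bias involves the unknown conditional means. We want to know when a small $R$ forces a small $\mathfrak b$.

## 4 Families of mechanisms

**Definition 2 (Models).** A *feature family* is a real-analytic map $F:U\times\Theta\to\mathbb R^q$, where $U\supset[0,1]^d$ and $\Theta\subset\mathbb R^r$ are open, such that $\partial_cF$ has rank $q$ everywhere. A *model* for $F$ is a measurable family $(P_\theta)_{\theta\in\Theta}$ of laws of $(A,B,C)$ such that:

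1. the law of $(A,C)$ does not depend on $\theta$;
2. $C$ has a density bounded by some $\bar p<\infty$;
3. given $C=c$, the variable $B$ has law $Q(\cdot\mid F(c,\theta))$, for some Markov kernel $Q$.

It is a *null model* if $A\perp B\mid C$ for every $\theta$.

No regularity is required of $Q$ or of the law of $A$ given $C$. If $F(\cdot,\theta_0)$ is injective, every null law under which $C$ has a bounded density is $P_{\theta_0}$ for some null model. The data are drawn i.i.d. from one $P_\theta$, and the test does not know $\theta$.

**Definition 3 (Resonance).** The family $F$ is *resonant* if there are open balls $U_0\subset(0,1)^d$ and $W_0\subset\Theta$, and real-valued analytic functions $u,v,\psi$ with $u$ non-constant, such that

$$
\psi(F(c,\theta))=u(c)+v(\theta)\qquad\text{on }U_0\times W_0. \tag{3}
$$

Under (3), changing $\theta$ only shifts the phase of the oscillation $\cos(L\psi(F(c,\theta)))$. It therefore stays correlated with $\cos(Lu(c))$, however large $L$ is.

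## 5 When the residual check controls the bias

### 5.1 The dichotomy

Our main result says that such phase shifts are the only way for the coincidence to persist. Write $\mathfrak b_\theta$ for the bias (1) under $P_\theta$.

**Theorem 4 (Dichotomy).** For a feature family $F$, the following are equivalent.

**(a)** $F$ is not resonant.

**(b)** For every compact $\mathcal K\subset\Theta$ there are $K<\infty$ and $\sigma\in(0,1]$ such that, for every model and every regression $\hat\mu_A$ not depending on $\theta$,

$$
\int_{\mathcal K}\|\mathfrak b_\theta\|\,d\theta\le K\bar p\,R^{\sigma}.
$$

**(c)** There are estimators $\tilde{\mathfrak C}_N$, based on $N$ observations, with the following property. For every compact $\mathcal K\subset\Theta$ there are $K,\gamma>0$ such that, for every model and every $N$,

$$
\int_{\mathcal K}\mathbb E_\theta\big\|\tilde{\mathfrak C}_N-\mathfrak C(P_\theta)\big\|\,d\theta\le K\bar p\,N^{-\gamma}.
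$$

**(d)** There is a consistent test whose Type I error, in every null model, tends to zero for almost every $\theta$.

Moreover, a single test satisfies (d) for all non-resonant families. In each null model, its exceptional parameters meet every compact subset of $\Theta$ in a set of Hausdorff dimension less than $r$.

If $F$ is resonant, there is a ball $W_0$ such that every consistent test has a null model with $\limsup_N P_\theta(\text{reject})=1$ for almost every $\theta\in W_0$.

*Proof idea.* Theorem 5 below gives (b). A histogram regression makes $R$ polynomially small for every distribution, even when its $L^2$ error decays arbitrarily slowly. This gives (c) and (d). In the resonant case, we superpose oscillations in $u$ at rapidly increasing frequencies. See Appendix A.5.

### 5.2 A smoothing inequality

For a Hilbert-valued function $h$, define the weak norm

$$
[h]=\sup\Big\{\Big\|\int h(c)f(c)\,dc\Big\|:\ \|f\|_{H^s}\le1\Big\}.
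$$

Call a measure $\pi$ on $\mathbb R^r$ *$\epsilon$-spread* if every ball of radius $\delta\le1$ has mass at most $\delta^{r-\epsilon}$. A constant multiple of Lebesgue measure is $\epsilon$-spread for every $\epsilon\ge0$.

**Theorem 5 (Smoothing).** Let $F$ be a non-resonant feature family and $\mathcal K\subset\Theta$ compact. There are $K<\infty$ and $\epsilon,\sigma\in(0,1)$ such that

$$
\int_{\mathcal K}\Big\|\int_{[0,1]^d}h(c)\otimes g(F(c,\theta))\,dc\Big\|\,\pi(d\theta)\le K[h]^\sigma
$$

for every $\epsilon$-spread $\pi$, and all Borel functions $h$ on $[0,1]^d$ and $g$ on $\mathbb R^q$ with values in the unit balls of separable real Hilbert spaces.

*Proof idea.* On small windows $F$ is nearly linear. A large integral then forces a local frequency of $h$ to produce one of a few favoured frequencies in $\theta$. We transport this constraint along compositions of the maps $F(\cdot,\theta)$ and their inverses. At high frequencies it can hold only where a certain analytic determinant is small. Non-resonance implies that this determinant is not identically zero. See Appendices A.2–A.4.

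The last step uses a criterion that is also convenient in examples. When $q=d$, define the velocity

$$
V(c,\theta)=(\partial_cF)^{-1}\partial_\theta F\in\mathbb R^{d\times r}.
$$

Its columns are vector fields in $c$. We use the bracket $[X,X']=(\partial_cX')X-(\partial_cX)X'$.

**Proposition 6 (Bracket criterion).** Let $U'\subset\mathbb R^d$ and $W'\subset\mathbb R^r$ be connected and open. Let $F:U'\times W'\to\mathbb R^d$ be analytic with $\partial_cF$ invertible. Let $\mathfrak g$ be the Lie algebra generated by the columns of $V(\cdot,\theta)$, $\theta\in W'$. Then (3) has no solution with $u$ non-constant on any product of balls in $U'\times W'$ if and only if $[\mathfrak g,\mathfrak g]$ spans $\mathbb R^d$ at some point of $U'$.

## 6 Statistical testing with a data-driven split

We now use Theorem 4(b) to choose the number of test points. Divide the data into three independent parts of size $m\ge2$.

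1. On the first part, fit regressions $\hat\mu_A$ and $\hat\mu_B$ by any method, with values in the unit balls. The fit $\hat\mu_A$ uses only the pairs $(A,C)$.
2. On the second part, compute the empirical versions $\hat R$ and $\hat R'$ of (2) and of
$$
R'=\big\|\mathbb E[(\phi_a(A)-\hat\mu_A(C))\otimes\phi_c(C)\otimes\hat\mu_B(C)]\big\|.
$$
Set $\hat\delta=\hat R+\hat R'+m^{-1/4}$.
3. Take $n=\lceil\hat\delta^{-\sigma}\rceil$ points from the third part, with $\sigma$ from Theorem 4(b). If $F$ or $\sigma$ is unknown, take $n=\lceil\log(2+1/\hat\delta)\rceil$.
4. On these points form $\hat Z_i$, which is $Z_i$ with both regressions plugged in. Reject if $\|\sum_i\hat Z_i\|^2$ exceeds the conditional $(1-\alpha)$-quantile of $\|\sum_i\varsigma_i\hat Z_i\|^2$, where the $\varsigma_i$ are independent random signs.

Step 4 is the usual KCI test with the wild bootstrap.

**Theorem 7 (Data-driven split).** Let $F$ be a non-resonant feature family, $\mathcal K\subset\Theta$ compact and $\alpha\in(0,1)$. Suppose that, under each law considered, both regressions converge in $L^2(P_C)$ in probability, at any rate. For either choice of $n$, the following hold as $m\to\infty$.

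**(i)** In every null model, with $\mathcal K_+=\{\theta\in\mathcal K:\mathbb E_\theta\|Z\|^2>0\}$,

$$
\int_{\mathcal K_+}\big|P_\theta(\text{reject})-\alpha\big|\,d\theta\to0.
$$

**(ii)** If also $\mathbb ER=O(m^{-\gamma})$ for some $\gamma>0$, and $m$ runs through the powers of two, then $P_\theta(\text{reject})\to\alpha$ for almost every $\theta\in\mathcal K_+$.

**(iii)** Under every alternative, the rejection probability tends to one.

The proof is in Appendix A.6. Histogram regressions meet all these conditions for every distribution. For a resonant family, Theorem 4 shows that no splitting rule can deliver both consistency and (i).

## 7 Examples

**Resonant families.** Shifts $F=c+\theta$ satisfy (3) with $\psi(x)=x_1$. Positive coordinatewise gains satisfy it with $\psi(x)=\log x_1$. Every commutative Lie group of analytic transformations is resonant, since $[\mathfrak g,\mathfrak g]=0$.

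**One covariate and one parameter.** On an interval, two analytic vector fields commute exactly when they are linearly dependent. For $F=c+\theta c^2$ with $|\theta|<1/3$, the velocities $c^2/(1+2\theta c)$ are not proportional. This family is therefore non-resonant.

**One parameter in any dimension.** Let $F=\theta c+\chi(\theta)$ for $\theta>0$, where $\chi(\theta)=(\theta^2,\dots,\theta^{d+1})$. The velocity is $(c+\chi'(\theta))/\theta$. The bracket of the velocities at $\theta_1$ and $\theta_2$ is $(\chi'(\theta_1)-\chi'(\theta_2))/(\theta_1\theta_2)$. These vectors span $\mathbb R^d$, so $F$ is non-resonant.

**Single-index features.** Let $F=\theta^\top c$ with $\theta\ne0$ and $d\ge2$. Differentiating (3) in $c$ and $\theta$ gives $\psi''\theta c^\top+\psi'I=0$. Comparing ranks gives $\psi'=0$, so $F$ is non-resonant.

**The exponent depends on the family.** Take the non-resonant family $F=c+\theta^kc^2$ with $|\theta|<1/3$. Give $C$ a smooth density with compact support in $(0,1)$. Let $A$ and $B$ be signs with conditional means $\cos(LC)$ and $\cos(LF(C,\theta))$, and let $\hat\mu_A=(\phi_a(1)+\phi_a(-1))/2$. As $L\to\infty$ we have $R=O(L^{-s})$, while $\|\mathfrak b_\theta\|$ stays bounded below for $|\theta|\le L^{-1/k}$. Hence $\sigma\le1/(ks)$ whenever $\mathcal K$ is a neighbourhood of zero.

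The test of Theorem 4 can also be used for causal discovery.

**Corollary 8 (PC algorithm).** Let variables $X_j\in[0,1]$ follow a directed acyclic graph, with conditional laws $Q_j(\cdot\mid F_j(X_{\mathrm{pa}(j)},\theta_j))$. Suppose each $F_j$ is a non-resonant feature family, and the kernels $Q_j$ and the laws of the roots have uniformly bounded densities. Run the PC algorithm with the test of Theorem 4, accepting independence if either ordering of the pair is accepted. For empty conditioning sets, use any consistent independence test with vanishing Type I error. Then, for almost every $(\theta_j)_j$ at which the law is faithful, the algorithm recovers the Markov equivalence class with probability tending to one.

## 8 Discussion

For analytic families of submersions and covariates with bounded density, the residual check controls the bias exactly when CI is testable for almost every parameter. Neither conditional mean needs to be smooth. The impossibility theorems persist exactly when the parameter acts as a phase shift on some function of the covariates.

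The guarantees hold on average or almost everywhere, so they say nothing about one prescribed $\theta$. They also require that $\theta$ leave the law of $(A,C)$ unchanged. Mechanisms that share a fine structure by design are not covered.

Our exponents are not explicit and may be small. The rule of Section 6 is much more cautious than the original SplitKCI heuristic, and we do not prove that heuristic valid as it stands. The logarithmic rule establishes that a universal split exists; it is not a practical recommendation. Sharp exponents, singular covariate laws and feature maps with critical points remain open.

## Appendix A. Proofs

We write $\lesssim$ for inequality up to a constant that may depend on $F$, the kernels and the chosen compact sets, but not on $h$, $g$, $\lambda$, $\pi$ or the model. Put $F_\theta=F(\cdot,\theta)$.

### A.1 Bracket criterion

*Proof of Proposition 6.* Call the columns of $V(\cdot,\theta)$ generators. By the Jacobi identity, $\mathfrak g'=[\mathfrak g,\mathfrak g]$ is spanned by the nested brackets

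$$
[X_1,[X_2,\dots,[X_j,X_{j+1}]\dots]],\qquad j\ge1, \tag{4}
$$

of generators. The determinant of any $d$ such brackets is analytic in $c$ and in the parameters of the generators.

Suppose (3) holds on a product of balls. Differentiating gives $V^\top\nabla u=\nabla v(\theta)$. Thus $Xu$ is constant for each generator $X$ with parameter in $W_0$, and all brackets (4) of these generators annihilate $u$. Every determinant above then vanishes on an open set, hence identically. So $\mathfrak g'$ spans $\mathbb R^d$ nowhere.

Conversely, suppose $\mathfrak g'$ spans $\mathbb R^d$ nowhere. We find a non-constant analytic $u$ on a ball such that $Xu$ is constant for all $X\in\mathfrak g$.

If $\mathfrak g$ also spans nowhere, work near a point where its span has maximal dimension. The Frobenius theorem gives a non-constant analytic $u$ with $Xu=0$ for all $X\in\mathfrak g$.

Otherwise, among the points where $\mathfrak g$ spans, choose one where the span of $\mathfrak g'$ has maximal dimension $d'<d$. On a ball around it, choose a frame $X_1,\dots,X_d\in\mathfrak g$ whose last $d'$ members lie in $\mathfrak g'$. These last members span $\mathfrak g'$ at each point of the ball. Let $\eta$ be the one-form with $\eta(X_1)=1$ and $\eta(X_i)=0$ for $i>1$. It annihilates $\mathfrak g'$, so

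$$
d\eta(X_i,X_j)=X_i\eta(X_j)-X_j\eta(X_i)-\eta([X_i,X_j])=0.
$$

Hence $\eta=du$ for a non-constant analytic $u$. For any $X\in\mathfrak g$ and every $i$,

$$
X_i(Xu)=X(X_iu)+[X_i,X]u=0,
$$

so $Xu$ is constant.

In both cases, let $G(x,\theta)=u(F_\theta^{-1}x)$, using a local inverse. Then $\nabla_\theta G=-V^\top\nabla u$ does not depend on $x$. On a product of balls, $G(x,\theta)=\psi(x)-v(\theta)$ for analytic $\psi$ and $v$. This is (3). ∎

### A.2 A determinant that does not vanish

In this subsection and the next, $q=d$ and we work near a point $(c_0,\theta_0)$ with $c_0\in[0,1]^d$. We only need $F$ to be analytic and non-resonant near this point, with $\partial_cF$ invertible. Choose balls $U^*$ and $W^*$ around $c_0$ and $\theta_0$ on whose product $(c,\theta)\mapsto(F_\theta c,\theta)$ is a diffeomorphism onto its image.

Fix $k\ge1$. For $\tau=(\theta_1,\theta_1',\dots,\theta_k,\theta_k')$, define

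$$
\Phi_i=F_{\theta_i'}^{-1}\circ F_{\theta_i},\qquad
\Phi_\tau=\Phi_k\circ\dots\circ\Phi_1,\qquad
Y(c,\tau,\theta)=(\partial_c\Phi_\tau(c))^{-1}V(\Phi_\tau(c),\theta).
$$

For $\omega=(\tau,\tilde\tau,\theta)$, let $\Xi(c,\omega)=Y(c,\tau,\theta)-Y(c,\tilde\tau,\theta)$, and put

$$
\Delta(c,\omega_1,\dots,\omega_d)=\det\sum_{i=1}^d\Xi(c,\omega_i)\,\Xi(c,\omega_i)^\top.
$$

This function is non-negative. It is analytic near the *base point*, where $c=c_0$ and all parameters equal $\theta_0$.

**Lemma 9.** For some $k$, the function $\Delta$ is not identically zero on any neighbourhood of the base point.

*Proof.* Apply Proposition 6 on the product of $W^*$ and a ball inside $U^*\cap(0,1)^d$. It gives $d$ brackets of the form (4) whose determinant is non-zero somewhere. Let $k$ be the largest $j$ among them. By analyticity, the determinant is non-zero for some $c$ and generator parameters arbitrarily close to $c_0$ and $\theta_0$.

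Write $\Phi^*X=(\partial_c\Phi)^{-1}X\circ\Phi$, so that $Y=\Phi_1^*\cdots\Phi_k^*V(\cdot,\theta)$. At $\theta_i=\theta_i'$, the map $\Phi_i$ is the identity. Its derivative in the $l$-th coordinate of $\theta_i$ is the column $V_l(\cdot,\theta_i')$. The corresponding derivative of $\Phi_i^*X$ is $[V_l(\cdot,\theta_i'),X]$.

Each chosen bracket is therefore a derivative in $\tau$, of order at least one, of a column of $Y$. Such a derivative at $c$ lies in the span of the columns of $\Xi(c,\omega)$, as $\omega$ varies near the base point. This span is thus $\mathbb R^d$, and $d$ values of $\omega$ suffice to attain it. For those values, $\Delta>0$. ∎

Fix this $k$. Let $U_j$ and $W_j$ be the balls of radius $j\varrho$ around $c_0$ and $\theta_0$. Choose $\varrho$ so small that, on $U_4$ and $W_4$, all the compositions above are defined and stay in $U^*$, and $W_4\subset W^*$.

We use the following standard sublevel set estimate (see Carbery et al., 1999). If an analytic function on a connected open set is not identically zero, then on each compact subset the set where its modulus is at most $\delta$ has measure $O(\delta^{\gamma'})$, for some $\gamma'>0$.

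Let $\Pr$ refer to independent uniform draws of all the parameters from $W_3$. Then there is $\gamma_0>0$ such that

$$
\int_{U_3}\Pr\big(\Delta(c,\cdot)\le\nu^{-1}\big)\,dc\lesssim\nu^{-2\gamma_0},\qquad\nu\ge1. \tag{5}
$$

### A.3 Decay at one frequency

Let $w$ be a smooth, even probability density supported in the unit ball of $\mathbb R^d$. Put $w_\lambda=\lambda^dw(\lambda\,\cdot)$ and $h_\lambda=h*(w_{2\lambda}-w_\lambda)$.

**Lemma 10.** There is $\gamma_1>0$ such that the following holds for all sufficiently large $\lambda$. If $h$ and $g$ take values in unit balls and $h$ vanishes outside $U_1$, then

$$
I_\lambda(\theta)=\Big\|\int h_\lambda(c)\otimes g(F(c,\theta))\,dc\Big\|
$$

has Lipschitz constant $\lesssim\lambda$ on $W_2$, and $\int_{W_2}I_\lambda\,d\theta\lesssim\lambda^{-\gamma_1}$.

*Proof.* Set

$$
L=\lambda^{5/4},\qquad\ell=\lambda^{-3/4},\qquad\nu=\lambda^{1/(4d+8)}.
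$$

**Step 1: smoothing $g$.** We have $\|h_\lambda\|\le2$ and $\|\nabla h_\lambda\|\lesssim\lambda$, and $h_\lambda$ has compact support in $U_2$. A change of variables turns the integral in $I_\lambda$ into $\int\tilde h_\theta(x)\otimes g(x)\,dx$, where

$$
\tilde h_\theta=\big(h_\lambda/|\det\partial_cF_\theta|\big)\circ F_\theta^{-1}
$$

is extended by zero. This function is supported in a fixed bounded set, and its first derivatives in $(x,\theta)$ are $\lesssim\lambda$. The Lipschitz claim follows. Also, replacing $g$ by $\bar g=g*w_L$ changes $I_\lambda$ by $O(\lambda/L)=O(\lambda^{-1/4})$, as we see by moving the convolution onto $\tilde h_\theta$.

By duality, it remains to bound

$$
\Lambda=\iint\big\langle e(\theta),\,h_\lambda(c)\otimes\bar g(F(c,\theta))\big\rangle\,dc\,d\theta
$$

for measurable $e$ with $\|e\|\le1$ that vanishes outside $W_2$. Note that $\|\bar g\|\le1$ and $\|\nabla\bar g\|\lesssim L$.

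**Step 2: linearising on windows.** Let $w'$ be a smooth probability density supported in the unit ball of $\mathbb R^r$. Translate $(c,\theta)$ by $(\ell y,\ell t)$ in $\Lambda$, and average against $w(y)w'(t)$. This leaves $\Lambda$ unchanged, and only $(c,\theta)\in U_3\times W_3$ contribute.

Write $x=F(c,\theta)$, $J=\partial_cF(c,\theta)$ and $M=\partial_\theta F(c,\theta)$. Taylor's theorem gives

$$
\bar g\big(F(c+\ell y,\theta+\ell t)\big)=\bar g\big(x+\ell(Jy+Mt)\big)+O(L\ell^2),
$$

and $L\ell^2=\lambda^{-1/4}$. Choose a fixed smooth, compactly supported $w''$ that equals one at every possible value of $Jy+Mt$. Define

$$
h^c(y)=w(y)h_\lambda(c+\ell y),\qquad
g^x(y)=w''(y)\bar g(x+\ell y),\qquad
e^\theta(t)=w'(t)e(\theta+\ell t).
$$

Then

$$
\Lambda=\int_{U_3\times W_3}\iint\big\langle e^\theta(t),\,h^c(y)\otimes g^x(Jy+Mt)\big\rangle\,dy\,dt\,dc\,d\theta+O(\lambda^{-1/4}).
$$

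Let $a(c,\xi)$, $b(x,\eta)$ and $\beta_\theta(\zeta)$ be the norms of the Fourier transforms of $h^c$, $g^x$ and $e^\theta$. These norms are even in the frequency. Apply Fourier inversion to $g^x$ and substitute $\xi=J^\top\eta$, so that $M^\top\eta=V^\top\xi$. This gives

$$
|\Lambda|\lesssim\lambda^{-1/4}+\int_{W_3}\int_{U_3}\int_{\mathbb R^d}a(c,\xi)\,b(\kappa_\theta(c,\xi))\,\beta_\theta\big(V(c,\theta)^\top\xi\big)\,d\xi\,dc\,d\theta, \tag{6}
$$

where $\kappa_\theta(c,\xi)=(F_\theta c,\,J^{-\top}\xi)$. The map $\kappa_\theta$ is injective and preserves Lebesgue measure.

Uniformly in $c$, $x$ and $\theta$,

$$
\int a(c,\xi)^2d\xi\lesssim1,\qquad
\int b(x,\eta)^2d\eta\lesssim1,\qquad
\beta_\theta\le1,\qquad
\sum_{\mathsf Q}\sup_{\mathsf Q}\beta_\theta^2\lesssim1, \tag{7}
$$

where $\mathsf Q$ runs over the unit lattice cubes of $\mathbb R^r$. The first two bounds follow from Plancherel's theorem, and the third from $\int\|e^\theta\|\le1$. For the last, apply the embedding $H^r(\mathsf Q)\subset L^\infty(\mathsf Q)$ to the Fourier transform of $e^\theta$ and sum over cubes. The sum is $\lesssim\int(1+|t|^2)^r\|e^\theta(t)\|^2dt\lesssim1$.

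**Step 3: low frequencies and degenerate points.** The kernel $w_{2\lambda}-w_\lambda$ has integral zero, $L^1$ norm at most two, and support in the ball of radius $1/\lambda$. Moving this convolution onto the window $w(y)e^{-i\xi\cdot y}$, whose gradient has $L^1$ norm $\lesssim1+|\xi|$, gives

$$
a(c,\xi)\lesssim\frac{1+|\xi|}{\lambda\ell}.
$$

By Cauchy–Schwarz and (7), the region $|\xi|\le\nu$ contributes $\lesssim\nu^{1+d/2}\lambda^{-1/4}=\lambda^{-1/8}$ to (6).

Next let

$$
E=\big\{c\in U_3:\ \Pr(\Delta(c,\cdot)\le\nu^{-1})>\nu^{-\gamma_0}\big\}.
$$

By (5), $E$ has measure $\lesssim\nu^{-\gamma_0}$. Cauchy–Schwarz in $\xi$ shows that the region $c\in E$ contributes $\lesssim\nu^{-\gamma_0}$.

**Step 4: iterating the remaining operator.** Let $\mathcal Z=(U_3\setminus E)\times\{|\xi|>\nu\}$. Define $S:L^2(\mathbb R^{2d})\to L^2(\mathcal Z)$ by

$$
Sf(c,\xi)=\int_{W_3}\beta_\theta\big(V(c,\theta)^\top\xi\big)\,f(\kappa_\theta(c,\xi))\,d\theta.
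$$

In (6), both $c$ and $x$ range over bounded sets. By (7), the contribution of $\mathcal Z$ is therefore $\lesssim\|S\|$.

The operator $T=SS^*$ is self-adjoint and preserves non-negativity. Schur's test gives

$$
\|S\|^{2(k+1)}=\|T^{k+1}\|\le\sup_{\mathcal Z}T^{k+1}1. \tag{8}
$$

Since $\kappa_\theta$ preserves measure and $\beta_\theta\le1$, for $f\ge0$ extended by zero outside $\mathcal Z$ we have

$$
Tf(z)\le\iint_{W_3^2}f(\kappa_{\theta'}^{-1}\kappa_\theta z)\,d\theta\,d\theta',
\qquad
T1(c,\xi)\lesssim\int_{W_3}\beta_\theta\big(V(c,\theta)^\top\xi\big)\,d\theta.
$$

Composing $k$ maps of the form $\kappa_{\theta'}^{-1}\kappa_\theta$ sends $(c,\xi)$ to $(\Phi_\tau c,\,(\partial_c\Phi_\tau)^{-\top}\xi)$. Apply the first bound $k$ times to $T1$, and then use the second. With $\tau$ and $\theta$ drawn uniformly,

$$
T^{k+1}1(c,\xi)\lesssim\mathbb E_{\tau,\theta}\,\beta_\theta\big(Y(c,\tau,\theta)^\top\xi\big). \tag{9}
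$$

**Step 5: removing the unknown function $\beta_\theta$.** If $X$ and $\tilde X$ are independent copies of a random vector in $\mathbb R^r$, then Cauchy–Schwarz over lattice cubes and (7) give

$$
(\mathbb E\beta_\theta(X))^2\le\Big(\sum_{\mathsf Q}\sup_{\mathsf Q}\beta_\theta^2\Big)\sum_{\mathsf Q}\Pr(X\in\mathsf Q)^2\lesssim\Pr\big(|X-\tilde X|^2\le r\big).
$$

Apply this in (9) for each $\theta$, and use Jensen's inequality over $\theta$. We obtain

$$
\big(T^{k+1}1(c,\xi)\big)^2\lesssim\Pr\big(|\Xi(c,\omega)^\top\xi|^2\le r\big).
$$

The $d$-th power of this probability is the probability that the event holds for $d$ independent copies $\omega_1,\dots,\omega_d$. If it does, and $|\xi|>\nu$, the matrix defining $\Delta$ has an eigenvalue at most $dr/\nu^2$. Its other eigenvalues are bounded, so $\Delta\le\nu^{-1}$ for large $\lambda$.

Since $c\notin E$ on $\mathcal Z$, it follows that $(T^{k+1}1)^{2d}\lesssim\nu^{-\gamma_0}$ there. By (8),

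$$
\|S\|\lesssim\nu^{-\gamma_0/(4d(k+1))}.
$$

Every term in (6) is now bounded by a negative power of $\lambda$. ∎

### A.4 Smoothing inequality

*Proof of Theorem 5.* We first extend Lemma 10 to $q<d$. Near a given $(c_0,\theta_0)$, complete $F$ to

$$
\tilde F(c,\theta,\Gamma,t)=\big(F(c,\theta),\,\Gamma c+t\big)\in\mathbb R^q\times\mathbb R^{d-q},
$$

with $t$ near zero and $\Gamma$ near a matrix that makes $\partial_c\tilde F$ invertible.

This family is non-resonant. Indeed, suppose $\psi(\tilde F)=u(c)+v(\theta,\Gamma,t)$. Differentiating in $t_i$ and in $\Gamma_{ij}$ gives

$$
(\partial_{q+i}\psi)(\tilde F)=\partial_{t_i}v,\qquad c_j\,\partial_{t_i}v=\partial_{\Gamma_{ij}}v.
$$

The second identity holds for all $c$ in a ball, so both derivatives of $v$ vanish. Locally, then, $v$ depends only on $\theta$ and $\psi$ depends only on its first $q$ arguments. This would make $F$ resonant.

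Apply Lemma 10 to $\tilde F$, viewing $g$ as a function of the first $q$ coordinates. The function $I_\lambda$ does not depend on $(\Gamma,t)$. So the lemma holds for $F$ after the balls $W_j$ are shrunk.

We next pass to spread measures. For $\theta\in W_1$ and $\delta=\lambda^{-2}$, the Lipschitz bound gives

$$
I_\lambda(\theta)\lesssim\lambda\delta+\delta^{-r}\int_{|\theta'-\theta|\le\delta}I_\lambda(\theta')\,d\theta'.
$$

We may assume $\gamma_1\le1$. If $\pi$ is $\epsilon$-spread with $\epsilon\le\gamma_1/4$, Fubini's theorem yields

$$
\int_{W_1}I_\lambda\,d\pi\lesssim\lambda^{-1}+\delta^{-\epsilon}\lambda^{-\gamma_1}\lesssim\lambda^{-\gamma_1/2}. \tag{10}
$$

Finally, cover $[0,1]^d\times\mathcal K$ by finitely many sets $U_1\times W_1$, and take the smallest of their exponents $\gamma_1$. Choose a smooth partition of unity on the cube and a Borel partition of $\mathcal K$, both finite, so fine that each product of pieces lies in one set of the cover.

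For each member $\chi$ of the partition of unity and large $\lambda$, we have in $L^1$

$$
\chi h=(\chi h)*w_\lambda+\sum_{j\ge0}(\chi h)_{2^j\lambda}.
$$

The first term has bounded support, and its norm at $c$ is at most

$$
[h]\,\|\chi\,w_\lambda(c-\cdot)\|_{H^s}\lesssim\lambda^{s+d/2}[h].
$$

The other terms are controlled by (10). The left side of Theorem 5 is therefore $\lesssim\lambda^{s+d/2}[h]+\lambda^{-\gamma_1/2}$.

For small $[h]>0$, take $\lambda=[h]^{-1/(2s+d)}$. This proves the claim with $\sigma=\gamma_1/(4s+2d)$. For $[h]=0$, let $\lambda\to\infty$. For $[h]$ bounded away from zero, the claim holds because the left side is bounded. ∎

### A.5 Dichotomy

*Proof of Theorem 4.* Note that $\bar p\ge1$.

**(a) implies (b).** Let $p$ be the density of $C$, and set

$$
h=\frac{p}{2\bar p}\,(\mu_A-\hat\mu_A)\otimes\phi_c,\qquad g(x)=\int\phi_b(b)\,Q(db\mid x).
$$

Both take values in unit balls, and $\mathfrak b_\theta=2\bar p\int h(c)\otimes g(F(c,\theta))\,dc$.

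The operator $f'\mapsto\mathbb E[(\mu_A-\hat\mu_A)(C)f'(C)]$ on the RKHS of $C$ has Hilbert–Schmidt norm $R$. The tensor $2\bar p\int hf$ is this operator composed with multiplication by $f$. Since $H^s$ is a Banach algebra, that multiplication has norm $\lesssim\|f\|_{H^s}$. Hence $[h]\lesssim R$, and Theorem 5 gives

$$
\int_{\mathcal K}\|\mathfrak b_\theta\|\,\pi(d\theta)\lesssim\bar p\,R^\sigma \tag{11}
$$

for every $\epsilon$-spread $\pi$. In particular, (b) holds.

**Histogram regression.** Divide the cube into $\lceil m^{1/(2d)}\rceil^d$ equal cubic cells. From $m$ training pairs, let $\hat\mu_A$ be the average of $\phi_a(A)$ in each cell, and zero in empty cells. Let $\bar\mu_A$ be the population average of $\mu_A$ on each cell. If cell $j$ has probability $p_j$ and contains $m_j$ training points, then

$$
\mathbb E\|\hat\mu_A-\bar\mu_A\|_{L^2(P_C)}^2\le\sum_jp_j\,\mathbb E\frac{2}{m_j+1}\le\sum_j\frac{2}{m+1}\lesssim m^{-1/2}.
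$$

Cell averaging is a contraction and continuous functions are dense in $L^2(P_C)$. So $\bar\mu_A\to\mu_A$, and $\hat\mu_A$ is consistent for every distribution.

The difference $\mu_A-\bar\mu_A$ has mean zero on each cell, and $\phi_c$ is Hölder continuous by Sobolev embedding. Subtracting the value of $\phi_c$ at the centre of each cell gives

$$
\mathbb ER\le\mathbb E\|\hat\mu_A-\bar\mu_A\|_{L^2(P_C)}+2\sup_{c,c'\text{ in one cell}}\|\phi_c(c)-\phi_c(c')\|\lesssim m^{-\gamma_2} \tag{12}
$$

for some $\gamma_2>0$, uniformly over all distributions.

**(a) implies (c) and (d).** For $N\ge4$, let $m$ be the largest power of two with $2m\le N$. Fit the histogram on $m$ observations, and use $m$ others to form

$$
\tilde{\mathfrak C}_N=\frac1m\sum_{i=1}^m(\phi_a(A_i)-\hat\mu_A(C_i))\otimes\phi_c(C_i)\otimes\phi_b(B_i).
$$

For $N<4$, set $\tilde{\mathfrak C}_N=0$. Given the training data, the estimator has mean $\mathfrak C(P_\theta)+\mathfrak b_\theta$ and variance at most $4/m$.

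The law of $\hat\mu_A$ does not depend on $\theta$. We can therefore apply (11) for fixed $\hat\mu_A$ and then take expectations. By (12) and Jensen's inequality,

$$
\int_{\mathcal K}\mathbb E_\theta\|\tilde{\mathfrak C}_N-\mathfrak C(P_\theta)\|\,\pi(d\theta)\lesssim\bar p\,m^{-\gamma} \tag{13}
$$

with $\gamma=\min(1/2,\sigma\gamma_2)$. This proves (c).

Now reject when $\|\tilde{\mathfrak C}_N\|>1/\log m$. This test does not depend on $F$. It is consistent, because $\|\mathfrak b\|\le\|\hat\mu_A-\mu_A\|_{L^2(P_C)}\to0$ in probability under every law.

In a null model, (13) and Markov's inequality give

$$
\int_{\mathcal K}P_\theta(\text{reject})\,\pi(d\theta)\lesssim\bar p\,m^{-\gamma}\log m.
$$

This is summable over powers of two, so the Type I error tends to zero for $\pi$-almost every $\theta\in\mathcal K$. Taking a multiple of Lebesgue measure and exhausting $\Theta$ by compact sets proves (d).

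The exceptional set is Borel. By Frostman's lemma (Mattila, 1995, Theorem 8.8), a Borel set of dimension greater than $r-\epsilon$ carries a non-zero $\epsilon$-spread measure. So the exceptional set in $\mathcal K$ has dimension at most $r-\epsilon$.

With Lebesgue measure, this argument used only (b). Hence (b) also implies (d).

**Resonance rules out (c) and (d).** Suppose (3) holds, and shrink $W_0$ so that its closure lies in $\Theta$. If $v$ is constant, absorb it into $\psi$ so that $v=0$. Let $C$ be uniform on $U_0$, and label two values of each of $A$ and $B$ as $\pm1$.

For continuous $f:\mathbb R\to[-1,1]$, let $P_\theta^f$ make $A$ and $B$ conditionally independent signs with means

$$
f(u(C))\qquad\text{and}\qquad f\big(\psi(F(C,\theta))\big)=f(u(C)+v(\theta)).
$$

This is a null model, with $\psi$ extended by zero. For a given test, let $\Pi_N(f)$ be its rejection probability from $N$ observations, averaged over $\theta$ uniform on $W_0$.

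Let $\varepsilon>0$ with $\|f\|_\infty+\varepsilon\le1$. Define $P'_{\theta,\vartheta}$ to have the same law of $C$ and the same conditional means as $P^f_\theta$, but conditional covariance $\frac12\varepsilon^2\cos\vartheta$. Let $\vartheta$ be uniform on $[0,2\pi)$ if $v$ is non-constant, and zero otherwise. We claim that

$$
\lim_{L\to\infty}\Pi_N\big(f+\varepsilon\cos(L\,\cdot)\big)=\mathbb E_{\theta,\vartheta}\,P'_{\theta,\vartheta}(\text{reject}). \tag{14}
$$

Given the covariates, the likelihood of the signs is a trigonometric polynomial in the angles $Lu(C_1),\dots,Lu(C_N)$ and, if $v\ne0$, the angle $Lv(\theta)$. Its coefficients are bounded and do not depend on $L$. Every non-zero integer combination of these angles is $L$ times a non-constant analytic function of $(C_1,\dots,C_N,\theta)$. Such a function maps absolutely continuous measures to absolutely continuous measures.

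By the Riemann–Lebesgue lemma, only the constant term of the polynomial survives in the limit. This is the same as replacing the angles by independent uniform angles. Averaging over the first $N$ of them gives the law $P'_{\theta,\vartheta}$ for each observation, and shows that it is a probability measure. This proves (14). For almost every $\vartheta$, the law $P'_{\theta,\vartheta}$ is an alternative.

Suppose (c) holds, with $\mathcal K$ the closure of $W_0$, and reject when $\|\tilde{\mathfrak C}_N\|>N^{-\gamma/2}$. Then $\sup_f\Pi_N(f)\to0$. For $f=0$ and $\varepsilon=1$, each $P'_{\theta,\vartheta}$ is free of $\theta$ and makes $B$ independent of $C$. It is therefore a model with constant $Q$. By (c), the right side of (14) tends to one, a contradiction.

Now take any consistent test. By bounded convergence, the right side of (14) tends to one as $N\to\infty$. Start with $f_0=0$, $\varepsilon_1=1/2$ and $N_0=0$. At stage $j$, choose $N_j>N_{j-1}$ and then $L_j$ so that

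$$
f_j=f_{j-1}+\varepsilon_j\cos(L_j\,\cdot)\qquad\text{satisfies}\qquad\Pi_{N_j}(f_j)\ge1-1/j.
$$

Set $\varepsilon_{j+1}=\varepsilon_j/(2jN_j)$. Then $\sum_j\varepsilon_j\le1$, and the uniform limit $f$ satisfies $\|f-f_j\|_\infty\le1/(jN_j)$.

The laws of $N_j$ observations under $P^f_\theta$ and $P^{f_j}_\theta$ are thus within $1/j$ in total variation. Hence $\Pi_{N_j}(f)\ge1-2/j$. By the reverse Fatou lemma, $\limsup_NP_\theta^f(\text{reject})=1$ for almost every $\theta\in W_0$. This rules out (d) and proves the last assertion of the theorem. ∎

### A.6 Data-driven split

*Proof of Theorem 7.* Each of $\hat R$ and $\hat R'$ has expected error at most $2m^{-1/2}$. With probability at least $1-4m^{-1/4}$,

$$
R+R'\le\hat\delta\le R+R'+2m^{-1/4}. \tag{15}
$$

Both $R$ and $R'$ are at most $\|\hat\mu_A-\mu_A\|_{L^2(P_C)}$. So $\hat\delta\to0$ and $n\to\infty$ in probability. Since $m^{-1/4}\le\hat\delta\le5$, both rules satisfy $n\le m$ and $n\lesssim\hat\delta^{-\sigma}$.

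Condition on the first two parts of the data. Then $n$ is fixed, the differences $\hat Z_i-Z_i$ are i.i.d., and

$$
\mathbb E\|\hat Z_i-Z_i\|^2\le8\|\hat\mu_A-\mu_A\|_{L^2(P_C)}^2+8\|\hat\mu_B-\mu_B\|_{L^2(P_C)}^2=o_P(1). \tag{16}
$$

Under the null, their mean is $\mathbb E[(\mu_A-\hat\mu_A)\otimes\phi_c\otimes(\mu_B-\hat\mu_B)]$, whose norm is at most $\|\mathfrak b_\theta\|+R'$. On the event (15),

$$
\sqrt n\,R'\lesssim\hat\delta^{1/2},\qquad
\sqrt n\,\|\mathfrak b_\theta\|\lesssim R^{-\sigma/2}\|\mathfrak b_\theta\|.
$$

If $R=0$, then $\hat\mu_A=\mu_A$ almost surely, and we read the last ratio as zero. Let $D_m(\theta)=\mathbb E[R^{-\sigma/2}\|\mathfrak b_\theta\|]$. The law of $\hat\mu_A$ is free of $\theta$, so Theorem 4(b) gives

$$
\int_{\mathcal K}D_m(\theta)\,d\theta\lesssim\bar p\,\mathbb ER^{\sigma/2}\to0. \tag{17}
$$

Fix $\theta\in\mathcal K_+$ and a sequence of $m$ along which $D_m(\theta)\to0$. The bounds above show that

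$$
n^{-1/2}\sum_i(\hat Z_i-Z_i)\to0,\qquad n^{-1/2}\sum_i\varsigma_i(\hat Z_i-Z_i)\to0
$$

in probability. The second limit needs only (16).

The $Z_i$ are bounded, centred and i.i.d. in a separable Hilbert space. The central limit theorem and its conditional multiplier version (Ledoux and Talagrand, 1991, Chapter 10) state that $n^{-1/2}\sum_iZ_i$, and conditionally on the data $n^{-1/2}\sum_i\varsigma_iZ_i$, converge in law to the same centred Gaussian $G$. These limits also hold for our random $n$, which diverges and is independent of the third part.

Since $\theta\in\mathcal K_+$, the Gaussian $G$ is non-zero. The distribution function of $\|G\|^2$ is therefore continuous, and strictly increasing on $[0,\infty)$. So the bootstrap quantile, divided by $n$, converges to the corresponding quantile of $\|G\|^2$. The rejection probability tends to $\alpha$.

By (17), every sequence of $m$ has a subsequence along which $D_m\to0$ almost everywhere. Bounded convergence then proves (i). Under the condition in (ii), the bounds (17) are summable over powers of two, so $D_m\to0$ almost everywhere. This proves (ii).

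Under an alternative, (16) and the law of large numbers give $n^{-1}\sum_i\hat Z_i\to\mathfrak C(P)\ne0$. Since $\|\hat Z_i\|\le4$, Markov's inequality bounds the bootstrap quantile by $16n/\alpha$. The statistic is of order $n^2$, which proves (iii). ∎

### A.7 PC algorithm

*Proof of Corollary 8.* Let $i$ and $j$ be non-adjacent, with $i$ earlier in a topological order. If $j$ has no parents, the pair is independent. Otherwise, fix all parameters except $\theta_j$. Then $(A,B,C)=(X_i,X_j,X_{\mathrm{pa}(j)})$ is a null model for $F_j$. By Theorem 4 and Fubini's theorem, for almost every parameter vector, all these finitely many independences are accepted with probability tending to one.

By consistency and faithfulness, every d-connected query is rejected with probability tending to one. On the intersection of these events, no true edge is deleted. The parents of $j$ therefore remain available as a conditioning set, and every false edge is deleted. Every recorded separating set is a true d-separating set, so the orientation rules return the correct equivalence class (Spirtes et al., 2000). ∎
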